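\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mcal}{\mathcal M}
\newcommand{\ncal}{\mathcal N}
\newcommand{\hcal}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Vol}{\mathrm{Vol}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{On the Boundary Behavior of HLLE and LTSA:\\ A Proof from Two Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ting and Jordan's theorem that Hessian LLE and Local Tangent Space Alignment are asymptotically equivalent and impose the same second-order boundary condition. The proof treats all Hessians and both methods at once. It uses no curvature expansions and never identifies a local regression fit. The boundary condition follows from two normal equations and the Cauchy--Schwarz inequality, and the exact rate of divergence comes with it. The argument also corrects the statement. On an $m$-dimensional manifold the condition is $\partial^2 f/\partial\eta^2=\Delta f/(m+2)$, and an example shows that both constants printed in the original paper fail for $m\ge2$.
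\end{abstract}

\section{Introduction}

A basic question in nonlinear dimensionality reduction is when two differently motivated algorithms compute the same thing. Many algorithms take eigenvectors of a matrix assembled from small neighborhoods, and this matrix approximates a differential operator. On a manifold with boundary, a comparison of two such methods must account for both the operator and the boundary condition.

\citet{tj} made this comparison for Hessian LLE (HLLE) \citep{dg} and Local Tangent Space Alignment (LTSA) \citep{zz}. Their central result has two parts, which are Theorems 3 and 4 of their main text. The first says that the difference of the two operators tends weakly to zero. The second, where the difficulty lies, says that both operators diverge on the boundary unless
\begin{equation}\label{eq:beta}
\frac{\partial^2 f}{\partial\eta^2}=\beta\,\Delta f .
\end{equation}
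Here $\eta$ is the normal to the boundary and $\beta$ depends only on the dimension $m$.

We prove both parts under the same hypotheses and with rates. One correction is unavoidable. Their main text has $\beta=(m+1)/2$ and their appendix has $\beta=(m+1)/(m+2)$. We show that the true value is $\beta=1/(m+2)$, and that for $m\ge2$ the theorem is false with any other value.

The equivalence is quoted in later work \citep{tj2,mz}, but we know of no other proof of the boundary theorem and no earlier correction of it. \citet{zmt} relate discrete versions of the two algorithms. Boundary effects for other methods have been analyzed through the moments of a truncated neighborhood. \citet{rw} and \citet{cw} do this for local linear regression, and \citet{ww} for Locally Linear Embedding. In those problems each point is served by one local fit. For HLLE and LTSA, a boundary point receives a contribution from every neighborhood that contains it, and these neighborhoods have different shapes.

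Two observations shorten the proof. First, we expand $f$ at the center of each regression, instead of at the boundary point. The affine part of the expansion is then annihilated exactly, so the geometry is needed only to first order. Second, we work with the residual and leave the fit unknown. Whatever the fit is, the mean of the residual over slices parallel to the boundary is a quadratic in one variable with a known leading coefficient. Two normal equations determine the rest. Table~\ref{tbl:compare} shows what these observations replace.

We keep three ideas of \citet{tj}: the projection argument for weak equivalence, the exchange of a moving center for a moving evaluation point, and the use of the second moment of a slice of the ball. No result of theirs is assumed.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Task & \citet{tj} & This paper\\ \hline
Passing to flat space & Curvature expansions of \citet{cl} & First-order rescaling\\
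Second-order terms & Separate arguments for $u_iu_j$, $u_1^2$ and $u_i^2$ & One slice average\\
The local fit & Reduced to one variable by symmetry and conditioning & Not identified\\
Nonzero boundary bias & Convexity argument, with a figure & Cauchy--Schwarz
\end{tabular}
\caption{The two proofs of the boundary theorem. Here $u_1$ is the coordinate normal to the boundary.}
\label{tbl:compare}
\end{table}

\section{Preliminaries}

We work in the continuum setting of \citet{tj}. As there, sampling error and error in estimating tangent spaces are not considered.

\subsection{Assumptions}

Let $\mcal\subset\R^d$ be a smooth compact submanifold of dimension $m\ge1$ with smooth boundary and volume measure $V$. For a small bandwidth $h$, neighborhoods are the ambient balls $\ncal_y=\{z\in\mcal:|z-y|<h\}$. We write $\omega_m$ for the volume of the unit ball of $\R^m$ and put $\Vol_h=\omega_mh^m$.

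The Hessian of $f$ is $\hcal f$, and $\Delta f=\Tr\hcal f$. At $x\in\partial\mcal$ the inward unit normal is $\eta_x$, and $\partial^2f/\partial\eta_x^2$ means $\hcal f(\eta_x,\eta_x)$.

\subsection{Local coordinates}

Let $u_y(z)\in T_y\mcal$ be the normal coordinates of $z$ about $y$, computed in a fixed smooth extension of $\mcal$ past its boundary. The map $u_y(z)$ is smooth in $(y,z)$. At $z=y$ it vanishes and its differential in $z$ is the identity. For $f\in C^\infty(\mcal)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
f(z)=f(y)+\langle\nabla f(y),u_y(z)\rangle+\tfrac12\hcal f(y)\big(u_y(z),u_y(z)\big)+O(h^3),
\end{equation}
uniformly in $y\in\mcal$ and $z\in\ncal_y$. Nothing else about the coordinates is used.

\subsection{Local smoothers}

Let $H_y^{(k)}$ be the orthogonal projection of $L_2(\ncal_y,V)$ onto the polynomials in $u_y$ of degree at most $k$. The two methods use the orthogonal projections
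\[
Q_y^{LTSA}=I-H_y^{(1)},\qquad Q_y^{HLLE}=H_y^{(2)}-H_y^{(1)} .
\]
For either choice of $Q_y$, the operator of the method is
\begin{equation}\label{eq:L}
L_hf(x)=\frac{1}{h^4\,\Vol_h}\int_{\ncal_x}(Q_yf)(x)\,dV(y).
\end{equation}
A statement about $L_h$ or $Q_y$ without a superscript applies to both methods.

\section{Equivalence of HLLE and LTSA}

Theorems~\ref{thm:weak} and~\ref{thm:boundary} are the two parts of the equivalence. The two propositions after them concern the corrected constant and are not used in proving the theorems. Complete proofs are in the appendices.

\subsection{Difference of the operators}

The local operators differ by the residual of a quadratic fit, which sees only the remainder in Eq.~\ref{eq:taylor}.

\begin{theorem}\label{thm:weak}
For all $f,g\in C^\infty(\mcal)$,
\[
\big\langle g,(L_h^{LTSA}-L_h^{HLLE})f\big\rangle_{L_2(\mcal)}=O(h^2).
\]
In particular, the difference tends to zero in the weak operator topology of $C^\infty(\mcal)$ with the $L_2$ inner product.
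\end{theorem}

\subsection{Boundary behavior}

On the boundary the two operators have the same leading term.

\begin{theorem}\label{thm:boundary}
There is a constant $c_m>0$, depending only on $m$, such that for both methods, every $f\in C^\infty(\mcal)$ and every $x\in\partial\mcal$,
\[
L_hf(x)=\frac{c_m}{h^2}\left((m+2)\frac{\partial^2f}{\partial\eta_x^2}(x)-\Delta f(x)\right)+O(h^{-1}).
\]
Hence $|L_h^{LTSA}f(x)|\to\infty$ and $|L_h^{HLLE}f(x)|\to\infty$ as $h\to0$ unless
\begin{equation}\label{eq:bc}
\frac{\partial^2f}{\partial\eta_x^2}(x)=\frac{1}{m+2}\,\Delta f(x).
\end{equation}
\end{theorem}

The proof in Appendix~\ref{app:boundary} has three steps. Rescaling turns each neighborhood into a ball cut by a hyperplane. Averaging over the centers at a given height then amounts to averaging one residual over the flat face of one such ball. Finally, orthogonality of the residual to constants and to the height determines this average.

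\subsection{The value of the constant}

For $m=1$, Eq.~\ref{eq:bc} reads $f''(x)=0$, which implies Eq.~\ref{eq:beta} for every $\beta$. In higher dimensions the constant matters.

\begin{proposition}\label{prop:example}
For each $m\ge2$ there are a smooth compact domain $\mcal\subset\R^m$ and $f\in C^\infty(\mcal)$ such that $L_hf(x)$ stays bounded as $h\to0$ at every $x\in\partial\mcal$, while $\partial^2f/\partial\eta^2=1$ and $\Delta f=m+2$ at some boundary point.
\end{proposition}

Thus neither printed constant is correct. The slip occurs only at the end of the original argument. Its intermediate finding, that $u_i^2$ contributes like $-u_1^2/(m+1)$ for $i>1$, agrees with Eq.~\ref{eq:bc}.

The simulation of \citet{tj} agrees as well. For $m=2$ they form a matrix whose rows are the boundary derivatives $(f_{11},f_{22},f_{12})$ of computed eigenfunctions, and report the average bottom right singular vector $(0.935,-0.346,0.00)$. Such a vector lists the coefficients of a linear relation among the derivatives. Eq.~\ref{eq:bc} is the relation $3f_{11}-f_{22}=0$, whose unit coefficient vector is about $(0.949,-0.316,0)$. Reading the coefficients $(m+1,-1,\dots,-1)$ as the diagonal of a Hessian gives the ratio $(m+1)/2$, which may explain the printed value.

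\subsection{The common limit}

The same rescaling identifies the weak limit that the two methods share.

\begin{proposition}\label{prop:limit}
Let $\sigma_f=\hcal f-\frac{\Delta f}{m+2}I$. For all $f,g\in C^\infty(\mcal)$,
\[
\langle g,L_hf\rangle=\frac{1}{2(m+2)(m+4)}\int_\mcal\Tr(\sigma_f\,\hcal g)\,dV+O(h).
\]
\end{proposition}

If $g$ vanishes on $\partial\mcal$, two integrations by parts turn the integral into
\[
\int_\mcal g\,\dv\dv\sigma_f\,dV-\int_{\partial\mcal}\sigma_f(\eta,\eta)\,\frac{\partial g}{\partial\eta}.
\]
The first term exhibits the fourth-order limit operator in the interior. The second vanishes for all such $g$ exactly when $\sigma_f(\eta,\eta)=0$. This is Eq.~\ref{eq:bc} again, now obtained from a computation on whole balls.

\section{Discussion}

Of the $m+1$ normal equations of a local affine regression, only two are needed to find the boundary condition. The shape of the neighborhoods fixes $\beta$ through one fact: the squared radius of a slice of a ball is quadratic in the height, with leading coefficient $-1$. The slice volumes affect only the positive factor $c_m$. This is why balls cut at different depths all impose the same condition.

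Like the original theorems, these results describe the operators applied to a fixed smooth function. They do not assert convergence of eigenvalues or eigenvectors. Proposition~\ref{prop:limit} supplies the candidate limit form for that question.

\appendix

\section{Difference of the operators}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We follow \citet{tj}. The orthogonal projection $P_y=Q_y^{LTSA}-Q_y^{HLLE}=I-H_y^{(2)}$ annihilates the polynomial in Eq.~\ref{eq:taylor}. So $P_yf$ and $P_yg$ have norm $O(h^3\Vol_h^{1/2})$ in $L_2(\ncal_y)$. Since $y\in\ncal_x$ exactly when $x\in\ncal_y$, Fubini's theorem gives
\[
\big\langle g,(L_h^{LTSA}-L_h^{HLLE})f\big\rangle
=\frac1{h^4\,\Vol_h}\int_\mcal\langle P_yg,P_yf\rangle_{L_2(\ncal_y)}\,dV(y)=O(h^2).\qedhere
\]
\end{proof}

\section{Boundary behavior}\label{app:boundary}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Choose an orthonormal basis $e_1=\eta_x,e_2,\dots,e_m$ of $T_x\mcal$. Let $A$ be the matrix of $\hcal f(x)$ and let $q(b)=\frac12b^TAb$. For $a$ in the half-space $\R^m_+=\{b:b_1\ge0\}$, define
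\[
K_a=\{b\in\R^m_+:|b-a|<1\},\qquad r_a=q-(\text{least-squares affine fit to $q$ on $K_a$}).
\]
Any translate of $q$ differs from $q$ by an affine function, so it has the same residual $r_a$.

\medskip\noindent\emph{Step 1: Rescaling.}
Take a boundary chart $\varphi$, defined near $0$ in $\R^m_+$, with $\varphi(0)=x$ and $\partial_i\varphi(0)=e_i$. Express $u_y$ and $\hcal f(y)$ in a smooth orthonormal frame extending $(e_i)$. Write $y=\varphi(ha)$ and $z=\varphi(hb)$. For small $h$, all $y\in\ncal_x$ and $z\in\ncal_y$ have $|a|,|b|\le3$. Uniformly in that range, first-order expansion gives
\[
|z-y|/h=|b-a|+O(h),\qquad u_y(z)/h=b-a+O(h),\qquad h^{-m}dV(z)=(1+O(h))\,db .
\]
In the variable $b$, therefore, $\ncal_y$ differs from $K_a$ by a set of volume $O(h)$. By Eq.~\ref{eq:taylor} and $\hcal f(y)=A+O(h)$, we have $Q_yf=h^2Q_yF$, where
\[
F=h^{-2}\big(f-f(y)-\langle\nabla f(y),u_y\rangle\big)=q(b-a)+O(h).
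\]

For $k=1,2$, the fit $H_y^{(k)}F$ equals $p^T(\int pp^T)^{-1}\int pF$. Here $p$ lists the monomials in $u_y/h$ of degree at most $k$, and the integrals are over $\ncal_y$ against $h^{-m}dV$. Replace $u_y/h$, $F$, $\ncal_y$ and $h^{-m}dV$ by $b-a$, $q(b-a)$, $K_a$ and $db$. This changes $p$ and both integrals by $O(h)$. The new Gram matrix has a uniformly bounded inverse, because $K_a$ contains the half-ball $a+K_0$. So the new fits are bounded and within $O(h)$ of the old ones, uniformly.

The new quadratic fit is exact. Hence both methods give $(Q_yF)(x)=r_a(0)+O(h)$, and integrating over $y\in\ncal_x$ yields
\begin{equation}\label{eq:flat}
h^2L_hf(x)=\frac1{\omega_m}\int_{K_0}r_a(0)\,da+O(h).
\end{equation}

\medskip\noindent\emph{Step 2: Averaging over the face.}
Write $a=(t,a')$ and $b=(s,b')$, where $0\le t<1$. The slice of $K_{(t,0)}$ at height $s\in[0,1+t)$ is an $(m-1)$-ball of squared radius $1-(s-t)^2$. Let $w_t(s)$ be its volume and $R_t(s)$ the mean of $r_{(t,0)}$ over it. (If $m=1$, a slice is a point of volume one.) Translation parallel to the boundary gives $r_{(t,a')}(0)=r_{(t,0)}(0,-a')$. Also, $(t,a')\in K_0$ exactly when $(0,-a')\in K_{(t,0)}$. Therefore
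\begin{equation}\label{eq:face}
\int_{K_0}r_a(0)\,da=\int_0^1w_t(0)R_t(0)\,dt .
\end{equation}

\medskip\noindent\emph{Step 3: Two normal equations.}
A uniform point $b'$ of a centered $(m-1)$-ball of radius $\rho$ has mean zero and covariance $\rho^2I/(m+1)$. So the mean of $q$ over the slice at height $s$ is
\[
\tfrac12A_{11}s^2+\tfrac12(\Tr A-A_{11})\,\frac{1-(s-t)^2}{m+1}.
\]
The slice mean of an affine function is affine in $s$. Thus, for some number $\lambda_t$,
\[
R_t(s)=R_t(0)+\lambda_ts+\kappa s^2,\qquad \kappa=\frac{(m+2)A_{11}-\Tr A}{2(m+1)} .
\]
The residual $r_{(t,0)}$ is orthogonal to $1$ and to $s$ on $K_{(t,0)}$. With $\mu_j=\int_0^{1+t}s^jw_t(s)\,ds$, this says
\[
\mu_0R_t(0)+\mu_1\lambda_t+\mu_2\kappa=0,\qquad
\mu_1R_t(0)+\mu_2\lambda_t+\mu_3\kappa=0 .
\]
Eliminating $\lambda_t$ gives
\begin{equation}\label{eq:gamma}
R_t(0)=\gamma(t)\,\kappa,\qquad \gamma(t)=\frac{\mu_1\mu_3-\mu_2^2}{\mu_0\mu_2-\mu_1^2}.
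\end{equation}
The numerator and denominator are continuous in $t\in[0,1]$. Both are strictly positive, by Cauchy--Schwarz for the nonproportional pairs $(s^{1/2},s^{3/2})$ and $(1,s)$. Eqs.~\ref{eq:flat}--\ref{eq:gamma} now give the theorem with
\[
c_m=\frac1{2(m+1)\,\omega_m}\int_0^1w_t(0)\gamma(t)\,dt>0.\qedhere
\]
\end{proof}

The ratio $\gamma(t)$ is the classical moment formula for the constant term of a monic orthogonal quadratic \citep{sz}. When $m=1$ it equals $(1+t)^2/6$, and the theorem reads $h^2L_hf(x)\to\frac7{72}f''(x)$.

\section{The value of the constant}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\mcal$ be a smooth compact domain that agrees with $\R^m_+$ inside the ball of radius $3$ about the origin. Write $z=(s,z')$, and let $\Delta'$ be the Laplacian in $z'$. Take a smooth $\psi(z')$ supported in $|z'|<1$ with $\Delta'\psi(0)=m+1$. Take a smooth $\chi(s)$ supported in $|s|<1$ and equal to $1$ near $0$. Put
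\[
f(s,z')=\chi(s)\left(\psi(z')+\frac{s^2}{2(m+1)}\Delta'\psi(z')\right).
\]
Then Eq.~\ref{eq:bc} holds on all of $\partial\mcal$, and at the origin $\partial^2f/\partial\eta^2=1$ and $\Delta f=m+2$.

At a boundary point $x$ outside the support of $f$, we have $L_hf(x)=0$ for small $h$. Near any other boundary point $x=(0,x')$, the domain is a half-space. Expand $f$ about $x$ to third order. For the terms of degree at most two, Eq.~\ref{eq:flat} holds with no error and $\kappa=0$, so they contribute nothing to $L_hf(x)$. Since $f$ is even in $s$ near $s=0$, the cubic terms are odd under the reflection $z'\mapsto2x'-z'$. This reflection fixes $x$ and commutes with the half-space operator, so these terms also contribute nothing. The remainder is $O(h^4)$ within distance $2h$ of $x$. The Gram bound in Step 1 makes the $Q_y$ uniformly bounded in the supremum norm, so the remainder contributes $O(1)$.
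\end{proof}

\section{The common limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
As in the proof of Theorem~\ref{thm:weak},
\[
\langle g,L_hf\rangle=\int_\mcal\frac{\langle Q_yg,Q_yf\rangle_{L_2(\ncal_y)}}{h^4\,\Vol_h}\,dV(y).
\]
The integrand is uniformly bounded by Eq.~\ref{eq:taylor}, so the points within $2h$ of $\partial\mcal$ contribute $O(h)$. For the other $y$, make the replacement of Step 1 in the variable $b=u_y/h$, with $a=0$ and the whole unit ball in place of $K_a$. The errors are uniform in $y$ by compactness. On the ball, the affine fit to a quadratic form is its mean. So up to $O(h)$ the integrand is the covariance of $\frac12b^TAb$ and $\frac12b^TBb$, where $A=\hcal f(y)$, $B=\hcal g(y)$ and $b$ is uniform on the ball. The moments
\[
\E\,b_ib_j=\frac{\delta_{ij}}{m+2},\qquad
\E\,b_ib_jb_kb_l=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{(m+2)(m+4)}
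\]
show that this covariance is
\[
\frac{\Tr A\Tr B+2\Tr(AB)}{4(m+2)(m+4)}-\frac{\Tr A\Tr B}{4(m+2)^2}
=\frac1{2(m+2)(m+4)}\left(\Tr(AB)-\frac{\Tr A\Tr B}{m+2}\right).\qedhere
\]
\end{proof}

\end{document}
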